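\documentclass[11pt]{article}

\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\newcommand{\Span}[1]{\mathrm{span}\{#1\}}
\newcommand{\dd}{\mathrm{d}}

\title{On the Local Linearization of $(x,u)$-Flat Systems\\ with Any Number of Inputs by Prolongations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An $(x,u)$-flat system with two inputs is known to become static feedback linearizable after one input transformation followed by prolongations. We extend this theorem to any number $m$ of inputs, for smooth systems and locally around generic points. The conclusion holds, with the minimal number of prolongations after the transformation, provided that all inputs are first prolonged $\max(\delta-2,0)$ times. Here $\delta$ is an integer which can be read off from the flat output and does not exceed the number of states. The preliminary step can be omitted if $m=2$ or if the differential difference is at most three. The bound is sharp. For all $m\geq3$ and $\delta\geq3$ we give a polynomial $x$-flat system for which fewer than $\delta-2$ preliminary prolongations never suffice, whatever input transformation, subsequent prolongations and linearizing output are used. In particular, the two-input theorem does not hold verbatim for any $m\geq3$.
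\end{abstract}

\section{Introduction}

Differential flatness, which goes back to \citet{FLMR95}, reduces trajectory planning and tracking for a nonlinear system to the same problems for chains of integrators. A system
\begin{equation}\label{eq:sys}
\dot x=f(x,u)
\end{equation}
with $n$ states and $m$ inputs is flat if it has a flat output. This is an $m$-tuple $y=\varphi(x,u,u_1,\ldots,u_q)$ whose time derivatives of all orders are functionally independent, and such that finitely many of them determine $x$ and $u$. Subscripts on variables denote time derivatives. The flat output and the system are called $(x,u)$-flat if $y=\varphi(x,u)$, and $x$-flat if $y=\varphi(x)$.

Let $r_j$ be the highest order with which $y^j$ enters the expressions for $x$ and $u$. Two integers attached to a flat output will be important. The first is the differential difference $d=r_1+\ldots+r_m-n$. The second is the order $\delta$ of the highest time derivative of $u$ on which the functions $y^1_{r_1},\ldots,y^m_{r_m}$ depend. Throughout, all functions are smooth, $\partial_uf$ has rank $m$, and the linearization results are local and hold around generic points.

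Static feedback linearizable systems were characterized by \citet{JR80}. Every flat system can be extended to such a system by an endogenous dynamic feedback, see \citet{FLMR99}, and one would like this extension to be as simple as possible. The classical extension procedures alternate between input transformations and prolongations, and may use a new transformation at every step, see \citet{IMD86} and, for a geometric account, \citet{CH20}. At the other extreme, one prolongs the given inputs without transforming them. The systems for which this succeeds are studied in \citet{ST96} and characterized in \citet{Lev23}.

An intermediate class of extensions consists of a single input transformation followed by prolongations. The case of one prolongation is treated in \citet{NR17}. The starting point of the present paper is the theorem of \citet{GKS19} that every $(x,u)$-flat system with two inputs can be linearized in this way, with $d$ prolongations. They ask whether a restricted class of extensions also suffices for $m>2$. The closest work on this question is \citet{HGS26a}, see also \citet{Har26}. It contains a sufficient condition for arbitrary $m$ and, for $m=3$, a characterization in terms of the existence of a suitable input transformation. Both concern a prescribed flat output and exactly $d$ prolongations. Prolongations of all inputs are used to reach triangular forms in \citet{HGS25} for $m=2$, and in \citet{HGS26b} for $m=3$. The latter result assumes linearizability by one input transformation and $d$ prolongations.

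We answer the question for all $(x,u)$-flat systems. A total prolongation is a one-fold prolongation of every input.
\begin{itemize}
\item After $\max(\delta-2,0)$ total prolongations, every $(x,u)$-flat system becomes static feedback linearizable by one input transformation and $d$ further prolongations (Theorem~\ref{thm:main}). The given flat output is then a linearizing output. For this output the number $d$ is minimal, and the lengths of the integrator chains are unique.
\item No total prolongation is needed if $m=2$, if $\delta\leq2$, or if $d\leq3$ (Corollary~\ref{cor:zero}). The first case is the theorem of \citet{GKS19}.
\item For all $m\geq3$ and $\delta\geq3$ there is an $x$-flat system which needs $\delta-2$ total prolongations (Theorem~\ref{thm:sharp}). This remains so if any number of further prolongations and any other linearizing output are admitted.
\end{itemize}
We are not aware of an earlier $(x,u)$-flat system for which all input transformations, all prolongation orders and all linearizing outputs have been excluded.

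Section~\ref{se:not} fixes the notation. Section~\ref{se:pre} studies a family of codistributions and proves their integrability, which is the key step. The main results are in Section~\ref{se:main}, and Section~\ref{se:app} describes the resulting tracking controller. The smallest of our counterexamples is worked out in Appendix~\ref{app:ex}.

\section{Notation}\label{se:not}

We largely follow \citet{GKS19}. For a multi-index $A=(a_1,\ldots,a_m)$ we put $\#A=\sum_ja_j$ and $y_A=(y^1_{a_1},\ldots,y^m_{a_m})$, and $y_{[A]}$ collects all $y^j_\alpha$ with $0\leq\alpha\leq a_j$. An integer in place of a multi-index stands for the multi-index with equal entries. With $R=(r_1,\ldots,r_m)$, the flat parameterization reads
\begin{equation}\label{eq:par}
x=F_x(y_{[R-1]})\,,\qquad u=F_u(y_{[R]})\,,
\end{equation}
and $d=\#R-n$. Here $r_j\geq1$, and $F_u$ depends on each $y^j_{r_j}$.

We use the coordinates $(x,u,u_1,u_2,\ldots)$, and every function or differential form involves only finitely many of them. The time derivative $D$ is the Lie derivative along
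\[
\sum_i f^i(x,u)\,\partial_{x^i}+\sum_{j}\sum_{\alpha\geq0}u^j_{\alpha+1}\,\partial_{u^j_\alpha}\,.
\]
It commutes with the exterior derivative $\dd$ and obeys the product rule for $\wedge$. For a flat output, the functions $y^j_\alpha$ form another system of local coordinates.

For codistributions $P$ and $Q$, we write $\omega\in P$ if $\omega$ is a smooth section of $P$. The set of finite sums of two-forms $\omega\wedge\theta$ with $\omega\in P$ and $\theta\in Q$ is denoted by $P\wedge Q$. If $\theta$ may be any one-form, we write $P\wedge\Omega$. A point is generic if $R$, $\delta$ and the ranks of the finitely many codistributions and Jacobian matrices under consideration are constant near it. These points form an open and dense set.

A system with state $\zeta$ and input $\nu$ is static feedback linearizable with linearizing output $\eta=(\eta^1,\ldots,\eta^m)$ if, for some multi-index $A$,
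\begin{equation}\label{eq:sfl}
\Span{\dd\zeta}=\Span{\dd\eta_{[A-1]}}\,,\qquad
\Span{\dd\zeta,\dd\nu}=\Span{\dd\eta_{[A]}}\,,
\end{equation}
where the differentials $\dd\eta_{[A]}$ are linearly independent. In the state $\eta_{[A-1]}$ and the input $\eta_A$, the system is then in Brunovsky form.

For $N\geq0$, the $N$-fold total prolongation $\Sigma_N$ of \eqref{eq:sys} has the state $(x,u_{[N-1]})$ and the input $u_N$. Thus $\Sigma_0$ is \eqref{eq:sys} itself. An input transformation of $\Sigma_N$ is an $m$-tuple $v=v(x,u_{[N]})$ for which $\partial_{u_N}v$ is regular. In this case $(x,u_{[N-1]},v,v_1,\ldots)$ are again local coordinates. Given $E=(e_1,\ldots,e_m)$ with $e_j\geq0$, we prolong $v^j$ exactly $e_j$ times and obtain the system
\[
\Sigma_N(v,E)\quad\text{with state }(x,u_{[N-1]},v_{[E-1]})\text{ and input }v_E\,.
\]

\section{Preliminaries}\label{se:pre}

In this section $y=\varphi(x,u)$ is an $(x,u)$-flat output of \eqref{eq:sys}. We compare the two sequences of codistributions
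\begin{align*}
X_k&=\Span{\dd x,\dd u_{[k-1]}}\,,&&k\geq0\,,\\
Y_k&=\Span{\dd y_{[R-1+k]}}\,,&&k\in\mathbb Z\,.
\end{align*}
Components with $r_j-1+k<0$ do not contribute to $Y_k$. Both sequences are increasing and spanned by exact forms, and $DX_k\subset X_{k+1}$ and $DY_k\subset Y_{k+1}$.

For $\omega\in X_{k+1}$ with $k\geq0$, the \emph{symbol} $\sigma_k(\omega)$ is the row of the coefficients of $\dd u^1_k,\ldots,\dd u^m_k$ in $\omega$. The kernel of $\sigma_k$ is $X_k$. Since $D\dd x=\dd f\in X_1$, we have
\begin{equation}\label{eq:symb}
\sigma_{k+1}(D\omega)=\sigma_k(\omega)\,.
\end{equation}

\begin{lem}\label{lem:incl}
(a) If $k\geq0$ and $D\omega\in X_{k+1}$, then $\omega\in X_k$.

(b) We have $X_k\subset Y_k$ for $k\geq0$, and $Y_k\subset X_{\max(k+\delta,0)}$ for all $k\in\mathbb Z$.
\end{lem}

\begin{proof}
(a) Let $\omega\in X_{l+1}$ with $l\geq k$. Then $\sigma_l(\omega)=\sigma_{l+1}(D\omega)=0$, so that $\omega\in X_l$. Repeating this step leads to $\omega\in X_k$.

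(b) The first inclusion follows by differentiating \eqref{eq:par}. By the definition of $\delta$ we have $\dd y^j_{r_j}\in X_{\delta+1}$. Differentiation for $\alpha>r_j$, and part (a) for $\alpha<r_j$, give $\dd y^j_\alpha\in X_{\max(\delta+1+\alpha-r_j,0)}$. For $\alpha\leq r_j-1+k$ this is the second inclusion.
\end{proof}

Our main objects are the intersections
\[
B^i_k=X_k\cap Y_{k-i}\,,\qquad i,k\geq0\,.
\]
For $k=1$ they belong to the family $B_A$ used in \citet{GKS19}. Intersections with the span of the state differentials appear in \citet{HGS26b}. Clearly $B^{i+1}_k\subset B^i_k$, and both $B^i_k$ and $DB^i_k$ are contained in $B^i_{k+1}$. The next lemma says that the only new generators of $B^i_{k+1}$ are differentials of components of the flat output. This is where $(x,u)$-flatness is used.

\begin{lem}\label{lem:div}
Let $i,k\geq0$. Every $\omega\in B^i_{k+1}$ can be written as
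\begin{equation}\label{eq:div}
\omega=D\omega'+\sum_{j\in J}c_j\,\dd y^j
\end{equation}
with $\omega'\in B^i_k$ and with $\dd y^j\in B^i_{k+1}$ for all $j\in J$.
\end{lem}

\begin{proof}
Let $J=\{j: r_j+k-i\geq0\}$. The form $\omega$ is a sum of terms $c\,\dd y^j_\alpha$ with $j\in J$ and $0\leq\alpha\leq r_j+k-i$. As long as a term with $\alpha\geq1$ is left, we apply
\[
c\,\dd y^j_\alpha=D(c\,\dd y^j_{\alpha-1})-(Dc)\,\dd y^j_{\alpha-1}\,.
\]
This yields \eqref{eq:div} with $\omega'\in Y_{k-i}$. For $j\in J$ we have $\dd y^j\in Y_{k+1-i}$. Moreover $\dd y^j\in X_1\subset X_{k+1}$, because $y$ is a function of $x$ and $u$. Hence $\dd y^j\in B^i_{k+1}$ and $D\omega'\in X_{k+1}$. By Lemma~\ref{lem:incl}(a), $\omega'\in X_k$.
\end{proof}

We first use this decomposition to count dimensions. The count is in the spirit of the rank invariants of \citet{DGM89}, with the output derivatives shifted by $R$.

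\begin{lem}\label{lem:flag}
The space of symbols $S^i=\sigma_k(B^i_{k+1})$ does not depend on $k\geq0$. We have $S^0\supset S^1\supset\ldots$, and the dimensions $\rho_i=\dim S^i$ satisfy
\[
\rho_0=m\,,\qquad\rho_1\leq m-1\,,\qquad\rho_\delta\geq1\,,\qquad\rho_{\delta+1}=0\,,\qquad\sum_{i\geq1}\rho_i=d\,.
\]
\end{lem}

\begin{proof}
By \eqref{eq:symb}, $\sigma_k(B^i_{k+1})\subset\sigma_{k+1}(B^i_{k+2})$. Conversely, decompose $\omega\in B^i_{k+2}$ as in \eqref{eq:div}, with $\omega'\in B^i_{k+1}$. Since $\sigma_{k+1}(\dd y^j)=0$, we get $\sigma_{k+1}(\omega)=\sigma_k(\omega')$. So $S^i$ is independent of $k$, and we may choose $k$ as convenient.

From $B^0_1=X_1$ we get $\rho_0=m$. The codistribution $B^1_1=X_1\cap Y_0$ contains $X_0$. Thus $\rho_1=m$ would imply $X_1\subset Y_0$, although $F_u$ depends on $y_R$. The forms $\dd y_R$ lie in $B^\delta_{\delta+1}$, and one of them has a non-zero symbol $\sigma_\delta$, so $\rho_\delta\geq1$. Next, $B^{\delta+1}_{\delta+1}\subset Y_0\subset X_\delta$ gives $\rho_{\delta+1}=0$. Finally, consider
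\[
X_0=X_0\cap Y_0\subset X_1\cap Y_0\subset\ldots\subset X_\delta\cap Y_0=Y_0\,.
\]
On $X_i\cap Y_0=B^i_i$, the map $\sigma_{i-1}$ has the kernel $X_{i-1}\cap Y_0$ and the image $S^i$. Therefore $\sum_{i\geq1}\rho_i=\dim Y_0-\dim X_0=\#R-n$.
\end{proof}

We define the \emph{prolongation indices} of the flat output by $d_j=\max\{i\geq0:\rho_i\geq j\}$ for $j=1,\ldots,m$. By Lemma~\ref{lem:flag},
\begin{equation}\label{eq:ind}
\delta=d_1\geq d_2\geq\ldots\geq d_m=0\,,\qquad d_1+\ldots+d_m=d\,.
\end{equation}

An intersection of integrable codistributions need not be integrable, and Appendix~\ref{app:ex} shows that this indeed happens for $B^i_k$. The obstruction disappears once $k$ reaches $\delta-1$.

\begin{lem}\label{lem:int}
For all $i\geq0$ and $k\geq\max(\delta-1,0)$, the codistribution $B^i_k$ is integrable.
\end{lem}

\begin{proof}
Fix $i$. We first show by induction on $k\geq0$ that every $\omega\in B^i_k$ satisfies
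\begin{equation}\label{eq:curv}
\dd\omega\in B^i_k\wedge\Omega+\sum_{b=0}^kX_{k-b}\wedge Y_{b-i}\,.
\end{equation}

Let $k=0$. Choose a basis $\beta$ of $B^i_0$. Complete it to a basis $(\beta,\chi)$ of $X_0$ and to a basis $(\beta,\gamma)$ of $Y_{-i}$. The forms $(\beta,\chi,\gamma)$ are linearly independent, and we complete them to a coframe. Since $X_0$ and $Y_{-i}$ are spanned by exact forms, $\dd\omega$ lies both in $X_0\wedge\Omega$ and in $Y_{-i}\wedge\Omega$. In the expansion of $\dd\omega$ in the coframe, a monomial without a factor from $\beta$ must therefore have one factor from $\chi$ and one from $\gamma$. This is \eqref{eq:curv} for $k=0$.

Now assume \eqref{eq:curv} for $k$, and let $\omega\in B^i_{k+1}$. By Lemma~\ref{lem:div},
\[
\dd\omega=D(\dd\omega')+\sum_{j\in J}\dd c_j\wedge\dd y^j
\]
with $\omega'\in B^i_k$, and the last sum lies in $B^i_{k+1}\wedge\Omega$. The product rule gives
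\begin{align*}
D(B^i_k\wedge\Omega)&\subset B^i_{k+1}\wedge\Omega\,,\\
D(X_{k-b}\wedge Y_{b-i})&\subset X_{k+1-b}\wedge Y_{b-i}+X_{k-b}\wedge Y_{b+1-i}\,.
\end{align*}
Together with \eqref{eq:curv} for $\omega'$, this proves \eqref{eq:curv} for $k+1$.

Finally let $k\geq\max(\delta-1,0)$, and consider a summand $X_{k-b}\wedge Y_{b-i}$ in \eqref{eq:curv}. We always have $X_{k-b}\subset X_k$ and $Y_{b-i}\subset Y_{k-i}$. We apply Lemma~\ref{lem:incl}(b) in two cases.
\begin{itemize}
\item If $b\geq i$, then $X_{k-b}\subset Y_{k-b}\subset Y_{k-i}$, and so $X_{k-b}\subset B^i_k$.
\item If $b<i$, then $Y_{b-i}\subset Y_{-1}\subset X_{\max(\delta-1,0)}\subset X_k$, and so $Y_{b-i}\subset B^i_k$.
\end{itemize}
Hence $\dd\omega\in B^i_k\wedge\Omega$ for all $\omega\in B^i_k$. A basis of $B^i_k$ involves only finitely many coordinates, so the Frobenius theorem applies.
\end{proof}

\section{Main results}\label{se:main}

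We first prove that $\max(\delta-2,0)$ total prolongations are always sufficient, and then that this number cannot be lowered.

\subsection{Linearization by prolongations}

The following theorem describes, for each $N$, all minimal linearizations with a given flat output.

\begin{thm}\label{thm:crit}
Let $y$ be an $(x,u)$-flat output of \eqref{eq:sys}, and let $N\geq0$. The following holds around generic points.
\begin{enumerate}
\item[(a)] If $y$ is a linearizing output of $\Sigma_N(v,E)$, then $\#E\geq d$.
\item[(b)] The output $y$ is a linearizing output of $\Sigma_N(v,E)$ with $\#E=d$ if and only if, after renumbering the components of $v$,
\begin{equation}\label{eq:adapt}
e_j=d_j\quad\text{and}\quad\dd v^j\in B^{d_j}_{N+1}\,,\qquad j=1,\ldots,m\,.
\end{equation}
\item[(c)] An input transformation with \eqref{eq:adapt} exists if and only if, for $i=1,\ldots,\delta$, the symbols of the exact forms in $B^i_{N+1}$ span $S^i$.
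\end{enumerate}
\end{thm}

\begin{proof}
(a) Let \eqref{eq:sfl} hold for $\Sigma_N(v,E)$ with $\eta=y$. The variables $u_N$ are functions of the state and the input of this system, and $u_N=D^NF_u$ depends on each $y^j_{r_j+N}$. Hence $A\geq R+N$. Counting the states gives $n+mN+\#E=\#A\geq\#R+mN$.

(b) If moreover $\#E=d$, then $A=R+N$, and so $\dd v^j_{e_j}\in Y_{N+1}$. One time differentiation raises the highest order with which a component of $y$ occurs in a function by exactly one. It follows that $\dd v^j\in Y_{N+1-e_j}$, that is, $\dd v^j\in B^{e_j}_{N+1}$. The symbols $\sigma_N(\dd v^j)$ are the rows of $\partial_{u_N}v$, so they are linearly independent. Those with $e_j\geq i$ lie in $S^i$. Thus at most $\rho_i$ indices $j$ satisfy $e_j\geq i$. Summation over $i\geq1$ gives $\#E\leq\sum_{i\geq1}\rho_i=d$. As $\#E=d$, equality holds for every $i$. This means that $E$ is a permutation of $(d_1,\ldots,d_m)$.

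Conversely, assume \eqref{eq:adapt}. Then $\dd v^j_\alpha\in Y_N$ for $\alpha<d_j$, and $\dd v^j_{d_j}\in Y_{N+1}$. Also $X_N\subset Y_N$. So the differentials of the $n+mN+d=\#R+mN$ states of $\Sigma_N(v,E)$ lie in $Y_N$. They are linearly independent and their number is $\dim Y_N$, so they span $Y_N$. In the same way, the differentials of the states and the inputs span $Y_{N+1}$. This is \eqref{eq:sfl} with $\eta=y$ and $A=R+N$.

(c) If \eqref{eq:adapt} holds, then $\dd v^1,\ldots,\dd v^{\rho_i}$ lie in $B^i_{N+1}$, and their symbols form a basis of $S^i$. For the converse, note that the condition holds trivially for $i=0$, since $B^0_{N+1}=X_{N+1}$. Choose functions $v^1,\ldots,v^{\rho_\delta}$ whose differentials lie in $B^\delta_{N+1}$ and whose symbols form a basis of $S^\delta$. Then, for $i=\delta-1,\ldots,0$, add $\rho_i-\rho_{i+1}$ functions with differentials in $B^i_{N+1}$, so that the symbols chosen so far form a basis of $S^i$. We obtain $m$ functions with $\dd v^j\in B^{d_j}_{N+1}$. They depend only on $(x,u_{[N]})$, because $\dd v^j\in X_{N+1}$. The matrix $\partial_{u_N}v$ is regular, because its rows form a basis of $S^0$.
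\end{proof}

\begin{rem}
At generic points, the exact forms in a codistribution span the last member of its derived flag, see \citet{BCGGG91}. The condition in (c) can thus be tested by differentiation and linear algebra. For $N=0$ it is a necessary and sufficient test, for $(x,u)$-flat outputs and any $m$, of the property called ``$\varphi$-SFL via minimal prolongations'' in \citet{HGS26a}.
\end{rem}

We can now prove the main theorem.

\begin{thm}\label{thm:main}
Let $y$ be an $(x,u)$-flat output of a system \eqref{eq:sys} with any number of inputs, and let $E=(d_1,\ldots,d_m)$ consist of its prolongation indices, so that $\#E=\#R-n$. Let
\[
N\geq\max(\delta-2,0)\,.
\]
Then, around every generic point, there is an input transformation $v$ of $\Sigma_N$ such that $\Sigma_N(v,E)$ is static feedback linearizable with the linearizing output $y$. If all non-zero prolongation indices are equal, the same holds for every $N\geq0$.
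\end{thm}

\begin{proof}
We have $N+1\geq\delta-1$. By Lemma~\ref{lem:int}, each $B^i_{N+1}$ is spanned by exact forms. The claim follows from parts (c) and (b) of Theorem~\ref{thm:crit}.

If all non-zero prolongation indices are equal, then $S^i=S^\delta$ for $i=1,\ldots,\delta$. For any $N\geq0$, Lemma~\ref{lem:incl}(b) gives $B^\delta_{N+1}=Y_{N+1-\delta}$. This codistribution is spanned by exact forms and is contained in $B^i_{N+1}$ for $i\leq\delta$. So the condition in Theorem~\ref{thm:crit}(c) holds again.
\end{proof}

\begin{cor}\label{cor:zero}
Let $y$ be an $(x,u)$-flat output of \eqref{eq:sys}, and assume that $m=2$, or $\delta\leq2$, or $d\leq3$. Then, around generic points, \eqref{eq:sys} itself becomes static feedback linearizable by one input transformation and $\#R-n$ prolongations.
\end{cor}

\begin{proof}
If $\delta\leq2$, then $N=0$ is admissible in Theorem~\ref{thm:main}. In the remaining cases, \eqref{eq:ind} shows that $d_1$ is the only non-zero prolongation index.
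\end{proof}

The number of total prolongations can also be chosen without knowing the flat output.

\begin{cor}\label{cor:n}
For every $(x,u)$-flat output of a system with $n$ states, the conclusion of Theorem~\ref{thm:main} holds with $N=\max(n-2,0)$, and all prolongation indices are at most $n$.
\end{cor}

\begin{proof}
Since $y$ is a function of $x$ and $u$, we have $\delta\leq r$ for $r=\max_jr_j$. The inequality $r\leq n$ is due to \citet[Theorem~4.16]{Kol17}, and can be seen here as follows. One of the forms $\dd x^l$ contains derivatives of $y$ up to the exact order $r-1$. Applied to a form $\omega\in X_0$ of exact order $\alpha\geq1$, the proof of Lemma~\ref{lem:div} with $i=k=0$ produces a form $\omega'\in X_0$ of exact order $\alpha-1$. So $X_0$ contains forms of all the orders $0,\ldots,r-1$, and these are linearly independent.
\end{proof}

Flat outputs which depend on derivatives of the input only require more total prolongations.

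\begin{cor}\label{cor:q}
Let $y=\varphi(x,u_{[q]})$ be any flat output of \eqref{eq:sys}, and let $N\geq q+\max(\delta-2,0)$. Then, around generic points, $\Sigma_N$ becomes static feedback linearizable, with the linearizing output $y$, by one input transformation and $\#R-n$ prolongations.
\end{cor}

\begin{proof}
For $\Sigma_q$, the flat output $y$ is a function of the state and the input. Passing to $\Sigma_q$ replaces $R$ by $R+q$ and $n$ by $n+mq$, so $d$ is unchanged. The highest input derivative in $y_{R+q}$ is $u_{q+\delta}$, so $\delta$ is unchanged as well. Now apply Theorem~\ref{thm:main} to $\Sigma_q$.
\end{proof}

\subsection{Sharpness of the bound}

Fix $m\geq3$ and $L\geq2$. Consider the system with the $n=m+L+3$ states $y^1,\ldots,y^m$, $z^1$, $z^2$, $w_0,\ldots,w_L$ given by
\begin{equation}\label{eq:ex}
\begin{aligned}
\dot y^j&=u^j\,,\quad j\notin\{2,3\}\,,&\qquad\dot z^1&=z^2-u^1u^3\,,\\
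\dot y^2&=z^1+w_Lu^1\,,&\dot z^2&=u^2\,,\\
\dot y^3&=w_0+(z^1+w_Lu^1)^2+\textstyle\sum_{j\notin\{2,3\}}(u^j)^2\,,&\dot w_\alpha&=w_{\alpha+1}\,,\quad0\leq\alpha<L\,,\\
&&\dot w_L&=u^3\,.
\end{aligned}
\end{equation}
We write $w_\alpha=D^\alpha w_0$ also for $\alpha>L$. Differentiating the equation for $y^2$ gives
\begin{equation}\label{eq:y2}
y^2_2=z^2+w_Lu^1_1\,,\qquad y^2_3=u^2+u^1_1u^3+w_Lu^1_2\,.
\end{equation}
Consequently,
\begin{equation}\label{eq:expar}
w_0=y^3_1-\sum_{j\neq3}(y^j_1)^2\,,\qquad z^1=y^2_1-w_Ly^1_1\,,\qquad z^2=y^2_2-w_Ly^1_2\,.
\end{equation}
The other states and the inputs follow by differentiation. So $y$ is an $x$-flat output, and its parameterization is polynomial and globally defined. The highest derivatives occur in $u^3=w_{L+1}$, and generically $R=(L+2,\ldots,L+2)$. The functions $y_{L+2}$ depend on derivatives of $u$ of order at most $L+1$, and $y^1_{L+2}=u^1_{L+1}$. Hence
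\begin{equation}\label{eq:exdata}
\delta=L+1\,,\qquad d=(m-1)L+m-3\,.
\end{equation}
By Theorem~\ref{thm:main}, $N=L-1$ total prolongations are sufficient.

\begin{thm}\label{thm:sharp}
Let $m\geq3$ and $\delta\geq3$, and consider the $x$-flat system \eqref{eq:ex} with $L=\delta-1$. Let $0\leq N\leq\delta-3$. Then there are no input transformation $v$ and no multi-index $E$ for which $\Sigma_N(v,E)$ is static feedback linearizable on some non-empty open set, with any linearizing output.
\end{thm}

The proof has three steps. The sum of squares in \eqref{eq:expar} first ties an arbitrary linearizing output to $y$. This step adapts the argument behind the ruled manifold criterion of \citet{Slu93} and \citet{Rou94}. The second step shows that $m-1$ components of $v$ must be prolonged sufficiently often. The third step shows that such components can depend neither on $u^2_N$ nor on $u^3_N$.

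\begin{proof}
The assumption on $N$ reads $N\leq L-2$. Suppose that $\Sigma_N(v,E)$ satisfies \eqref{eq:sfl} on an open set, for some $\eta$ and $A$. The functions $\eta^j_\alpha$ are then local coordinates. Assign to $\eta^j_\alpha$ the weight $\alpha-a_j+1$. For $k\in\mathbb Z$, let $Z_k$ be spanned by the differentials of the coordinates of weight at most $k$. Then
\begin{equation}\label{eq:Z}
Z_0=X_N+\Span{\dd v_{[E-1]}}\,,\qquad Z_1=Z_0+\Span{\dd v_E}\,.
\end{equation}
The weight of a non-constant function $h$ is the least $k$ with $\dd h\in Z_k$. If $h$ has weight $k$, then $Dh$ is affine in the coordinates of weight $k+1$. The coefficients are the partial derivatives of $h$ with respect to the coordinates of weight $k$. Thus $D^\alpha h$ has weight $k+\alpha$, and its gradient with respect to the coordinates of that weight is the same for all $\alpha$.

\emph{Step 1.} Let $\kappa-1$ be the largest of the weights of $y^1,\ldots,y^m$. Then
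\begin{equation}\label{eq:wy}
\dd y^j_\alpha\in Z_{\kappa+\alpha-1}\quad\text{for all }j\text{ and }\alpha\geq0\,.
\end{equation}
Write $y^j_1=\ell^j+g^j$, where $\ell^j$ is a linear form in the coordinates of weight $\kappa$. The function $g^j$ and the coefficients of $\ell^j$ depend only on coordinates of lower weight. By the choice of $\kappa$, there are values of these lower coordinates for which not all the linear forms $\ell^j$ are zero. For such values, consider
\[
w_0=\ell^3+g^3-\sum_{j\neq3}(\ell^j+g^j)^2
\]
as a polynomial in the coordinates of weight $\kappa$. If $\ell^j\neq0$ for some $j\neq3$, its quadratic part is non-zero. Otherwise its linear part is $\ell^3\neq0$. In both cases $w_0$ has weight exactly $\kappa$. We restrict to an open set on which its gradient with respect to the coordinates of weight $\kappa$ vanishes nowhere. There, for every $\beta\geq0$,
\begin{equation}\label{eq:ww}
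\begin{gathered}
\dd w_0,\ldots,\dd w_\beta\in Z_{\kappa+\beta}\,,\\
\dd w_{\beta+1},\dd w_{\beta+2},\ldots\text{ are linearly independent modulo }Z_{\kappa+\beta}\,.
\end{gathered}
\end{equation}

\emph{Step 2.} We claim that
\begin{equation}\label{eq:low}
\dd v^j\in Z_{\kappa+N+2}\quad\text{for at least }m-1\text{ indices }j\,.
\end{equation}
Put $s=-\kappa-2$. By \eqref{eq:Z}, the differential of $w_{L+N+1}=u^3_N$ lies in $Z_1$. Hence $\kappa+L+N+1\leq1$, which gives $s\geq L+N-2\geq N$.

By \eqref{eq:wy}, $Z_0$ contains $\dd y_{[s+3]}$. In particular it contains $\dd u^j_{[s+2]}$ for $j\notin\{2,3\}$, and it contains the differential of
\[
y^2_{s+3}=D^s(u^2+u^1_1u^3+w_Lu^1_2)\,.
\]
Remove from this differential its terms in $\dd u^1_{s+1}$ and $\dd u^1_{s+2}$. What remains is a form in $X_{s+1}\cap Z_0$ in which $\dd u^2_s$ has the coefficient one. Together with the $m-2$ forms $\dd u^j_s$, $j\notin\{2,3\}$, it shows that
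\[
\dim\sigma_s(X_{s+1}\cap Z_0)\geq m-1\,.
\]
On the other hand, $X_{s+1}=X_N+\Span{\dd v_{[s-N]}}$, and so by \eqref{eq:Z}
\[
X_{s+1}\cap Z_0=X_N+\Span{\dd v^j_\alpha:\ 0\leq\alpha\leq\min(e_j-1,s-N)}\,.
\]
The dimension of its image under $\sigma_s$ is the number of indices $j$ with $e_j\geq s-N+1$. There are therefore at least $m-1$ such indices. For each of them, $\dd v^j_{e_j}\in Z_1$ shows that the weight of $v^j$ is at most $1-e_j\leq N-s=\kappa+N+2$. This proves \eqref{eq:low}.

\emph{Step 3.} Let $h$ be a component of $v$ which satisfies \eqref{eq:low}. It is a function of the state and the input of $\Sigma_N$, that is, of the variables
\[
y\,,\quad z^1\,,\quad z^2_{[N+1]}\,,\quad w_{[L+N+1]}\,,\quad u^j_{[N]}\ \ (j\notin\{2,3\})\,,
\]
where $z^2_{N+1}=u^2_N$ and $w_{L+N+1}=u^3_N$. We compute $\dd h$ modulo $Z_{\kappa+N+2}$. By \eqref{eq:wy} we have $\dd y_{[N+3]}\equiv0$, and this includes the listed $\dd u^j_{[N]}$. From \eqref{eq:expar} and the Leibniz rule we obtain
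\[
\dd z^1\equiv-u^1\,\dd w_L\,,\qquad
\dd z^2_\alpha\equiv-\sum_{\gamma=0}^\alpha\binom{\alpha}{\gamma}u^1_{\alpha-\gamma+1}\,\dd w_{L+\gamma}\,,\quad0\leq\alpha\leq N+1\,.
\]
So $\dd h$ is congruent to a linear combination of the forms $\dd w_\beta$. Since $\dd h\equiv0$, \eqref{eq:ww} forces the coefficient of $\dd w_\beta$ to vanish for every $\beta\geq N+3$. As $N\leq L-2$, this covers all $\beta\geq L+1$. Hence
\begin{equation}\label{eq:pde}
\partial_{w_{L+\gamma}}h=\sum_{\alpha=\gamma}^{N+1}\binom{\alpha}{\gamma}u^1_{\alpha-\gamma+1}\,\partial_{z^2_\alpha}h\,,\qquad\gamma=1,\ldots,N+1\,.
\end{equation}
These identities hold on an open set, and $h$ does not depend on the coordinate $u^1_{N+1}$. In the identity for $\gamma=1$, this coordinate occurs only in the term $(N+1)\,u^1_{N+1}\,\partial_{z^2_{N+1}}h$. Therefore $\partial_{z^2_{N+1}}h=0$. The identity for $\gamma=N+1$ then gives $\partial_{w_{L+N+1}}h=0$. In other words, $h$ depends neither on $u^2_N$ nor on $u^3_N$.

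By \eqref{eq:low}, at least $m-1$ rows of the $m\times m$ matrix $\partial_{u_N}v$ thus vanish in the same two columns. These rows are linearly dependent, which contradicts the regularity of $\partial_{u_N}v$.
\end{proof}

\begin{cor}\label{cor:neg}
For every $m\geq3$ there is a polynomial, control-affine, $x$-flat system with $m$ inputs which cannot be made static feedback linearizable on any non-empty open set by an input transformation followed by prolongations.
\end{cor}

\begin{proof}
Take the total prolongation $\Sigma_1$ of \eqref{eq:ex} with $L=3$, and apply Theorem~\ref{thm:sharp} with $\delta=4$ and $N=1$.
\end{proof}

\begin{rem}
For $m=3$ and $L=2$, \eqref{eq:exdata} gives $\delta=3$ and $d=4$. This one system shows that none of the three thresholds in Corollary~\ref{cor:zero} can be raised. For $m=3$ and general $L$, system \eqref{eq:ex} needs $L-1=n-7$ total prolongations. So the value $n-2$ in Corollary~\ref{cor:n} is optimal up to an additive constant, and for $m\geq3$ no bound in terms of $m$ alone exists.
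\end{rem}

\begin{rem}
Theorem~\ref{thm:sharp} concerns the common order $N$ by which all inputs are prolonged before the transformation. It makes no statement about extensions which begin with prolongations of different orders, or which use several input transformations. We also do not claim that the bound in Corollary~\ref{cor:q} is sharp for $q>0$.
\end{rem}

\section{Application}\label{se:app}

Theorem~\ref{thm:main} provides a tracking controller of the same structure for all $(x,u)$-flat systems. Let $N$, $v$ and $E$ be as in the theorem, and take $\xi=(u_{[N-1]},v_{[E-1]})$ as the state of the controller. Its dynamics consist of integrator chains of lengths $d_1,\ldots,d_m$ from $v_E$ to $v$, followed by the inverse of the input transformation, followed by $m$ chains of length $N$ from $u_N$ to $u$.

By \eqref{eq:sfl}, the derivatives $y_{[R+N-1]}$ are functions of $(x,\xi)$. Moreover, $y_{R+N}$ is a function of $(x,\xi,v_E)$ whose Jacobian matrix with respect to $v_E$ is regular. For a reference trajectory $y^{\ast}$, the equations
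\[
y^j_{r_j+N}(x,\xi,v_E)=y^{j,\ast}_{r_j+N}-\sum_{\beta=0}^{r_j+N-1}c^{j,\beta}\bigl(y^j_\beta(x,\xi)-y^{j,\ast}_\beta\bigr)\,,\qquad j=1,\ldots,m\,,
\]
can therefore be solved locally for $v_E$. This is the standard design for a linearizable extension, see \citet{FLMR99}. As long as the closed loop stays in the domain of the construction, the tracking errors $\varepsilon^j=y^j-y^{j,\ast}$ satisfy
\[
\varepsilon^j_{r_j+N}+\sum_{\beta=0}^{r_j+N-1}c^{j,\beta}\varepsilon^j_\beta=0
\]
with freely chosen constants $c^{j,\beta}$. Only $x$ has to be measured. The controller has the order $mN+d$. Under the assumptions of Corollary~\ref{cor:zero}, the choice $N=0$ reduces it to $d$. If a control law without dynamics is preferred, the quasi-static design of \citet{GKS21} is available.

\section{Conclusion}

Around generic points, the linearization of $(x,u)$-flat two-input systems by one input transformation and $\#R-n$ prolongations carries over to any number of inputs, once all inputs have been prolonged $\max(\delta-2,0)$ times. For every $m\geq3$ this number is optimal, even if other flat outputs and additional prolongations after the transformation are allowed. We leave open the optimal number of total prolongations for flat outputs which depend on derivatives of the input.

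\appendix
\section{Example}\label{app:ex}

For $m=3$ and $L=2$, system \eqref{eq:ex} has eight states and reads
\[
\begin{aligned}
\dot y^1&=u^1\,,&\quad\dot z^1&=z^2-u^1u^3\,,&\quad\dot w_0&=w_1\,,\\
\dot y^2&=z^1+w_2u^1\,,&\dot z^2&=u^2\,,&\dot w_1&=w_2\,,\\
\dot y^3&=w_0+(u^1)^2+(z^1+w_2u^1)^2\,,&&&\dot w_2&=u^3\,.
\end{aligned}
\]
Here $R=(4,4,4)$, $d=4$ and $\delta=3$. From $u^1=y^1_1$, \eqref{eq:y2} and $\rho_1+\rho_2+\rho_3=4$ we find
\[
S^1=\Span{(1,0,0),(0,1,u^1_1)}\,,\qquad S^2=S^3=\Span{(1,0,0)}\,.
\]
The prolongation indices are thus $(3,1,0)$.

For $N=0$, the relevant codistribution is
\[
B^1_1=\Span{\dd x,\ \dd u^1,\ \dd u^2+u^1_1\,\dd u^3}\,.
\]
A function $h(x,u)$ with $\dd h\in B^1_1$ satisfies $\partial_{u^3}h=u^1_1\,\partial_{u^2}h$, so both partial derivatives vanish. Hence $B^1_1$ is not integrable, and the condition of Theorem~\ref{thm:crit}(c) fails for the output $y$. By Theorem~\ref{thm:sharp}, neither another flat output nor longer integrator chains can help.

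For $N=1$, the codistribution
\[
B^1_2=\Span{\dd x,\ \dd u,\ \dd u^1_1,\ \dd(u^2_1+u^1_1u^3_1)}
\]
is integrable, in agreement with Lemma~\ref{lem:int}. An input transformation which satisfies \eqref{eq:adapt} is
\[
v^1=u^1_1\,,\qquad v^2=u^2_1+u^1_1u^3_1\,,\qquad v^3=u^3_1\,.
\]
The system $\Sigma_1(v,(3,1,0))$ consists of the eight equations above together with
\[
\begin{aligned}
\dot u^1&=v^1\,,&\qquad\dot v^1&=v^1_1\,,&\qquad\dot v^2&=v^2_1\,,\\
\dot u^2&=v^2-v^1v^3\,,&\dot v^1_1&=v^1_2\,,\\
\dot u^3&=v^3\,,&\dot v^1_2&=v^1_3\,,
\end{aligned}
\]
and has the input $(v^1_3,v^2_1,v^3)$. Its linearizability can be checked directly. The variables $x$ and $u$ are functions of $y_{[4]}$, and differentiating \eqref{eq:y2} gives
\[
(v^1,v^1_1,v^1_2)=(y^1_2,y^1_3,y^1_4)\,,\qquad v^2=y^2_4-2u^3y^1_3-w_2y^1_4\,.
\]
So the $15$ states are independent functions of the $15$ variables $y_{[4]}$, and the three inputs are functions of $y_{[5]}$. The extended system is therefore static feedback equivalent to three chains of five integrators.

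\end{document}
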